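# The Noise Floor of Deterministic Zeroth-order Convex Composite Optimization Is Quadratic in the Dimension, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+r$ on $\mathbb R^n$, where $r$ is a known convex regularizer and $f$ is accessible only through values with arbitrary errors of size at most $\nu$. For convex $f$, given bounds on the norm of a minimizer and on a local Lipschitz constant, we construct a deterministic preconditioned method that reaches an optimality gap $O(n^2\nu)$ with polynomially many evaluations. The gap does not depend on smoothness or conditioning. Conversely, if $n\ge1600\log(N+2)$, every deterministic method with $N$ evaluations has a gap $\Omega(n^2\nu/\log^2(N+2))$ on some smooth strongly convex problem. Randomized methods are known to reach $O(n\nu)$. We also determine the deterministic noise floor, up to logarithms, for strongly convex losses with Lipschitz gradient and Hessian, and for Lipschitz convex losses on a ball. In the latter class, the factor by which deterministic methods amplify errors is the square of the randomized factor, up to logarithms.

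## 1 Introduction

Zeroth-order methods are mostly applied to functions computed by simulations, iterative solvers or experiments. Such values carry errors that repeated evaluation need not remove. The errors limit the accuracy attainable with a polynomial number of evaluations, and we call this limit the *noise floor*.

We study the noise floor of deterministic methods for the composite problem

$$\min_{x\in\mathbb R^n}\ h(x):=f(x)+r(x).\tag{1}$$

Write $h^*=\inf h$, and let $B(R)$ be the closed Euclidean ball of radius $R$ about the origin. The first assumption below holds throughout. The other two are invoked separately, and their constants are known to the method.

**Assumption 1.** The regularizer $r$ is proper, closed and convex, and its values and proximal mappings are available exactly. The loss $f:\mathbb R^n\to\mathbb R$ is available only through an arbitrary function $\tilde f$ with $|\tilde f-f|\le\nu$ on $\mathbb R^n$, where $\nu>0$ is known.

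**Assumption 2.** The loss $f$ is convex on $\mathbb R^n$ and $G$-Lipschitz on $B(6R)$, and $h$ has a minimizer $x^*\in B(R)$.

**Assumption 3.** The function $h$ is bounded below. The loss $f$ is twice continuously differentiable, with $L$-Lipschitz gradient and $M$-Lipschitz Hessian, where $M\in(0,\infty]$. In this case we set

$$\Lambda:=\min\{L,(M^2\nu)^{1/3}\}.$$

A *deterministic method with budget $N$* evaluates $\tilde f$ at most $N$ times. Its trial points and its output are arbitrary functions of the known data and the earlier answers.

### 1.1 Existing Works

Liu, Wang, Xiao and Liu [1] solve (1) under Assumption 3 with exact values. They estimate the gradient by central differences and reuse the trial points to form a diagonal preconditioner. The effect of bounded errors on finite differences is well understood [2, 3, 4]. For a $\mu$-strongly convex loss, the usual estimates give a gap of order $n\nu\Lambda/\mu$, which grows with the condition number.

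Deterministic guarantees that are free of conditioning go back to the pyramid construction of Nemirovski and Yudin [5], which gives a gap $\mathrm{poly}(n)\,\nu$. Related constructions appear in [6, Section 4.3] and [7, 8]. To our knowledge, the optimal power of $n$ has not been determined.

More is known about randomized methods. Belloni, Liang, Narayanan and Rakhlin [9] reach a gap $O(n\nu)$ by simulated annealing. Improving a lower bound of Singer and Vondrák [10], Risteski and Li [11] found the threshold for $G$-Lipschitz convex functions on $B(R)$. Up to logarithms, a gap $\epsilon\ll GR$ is attainable with polynomially many evaluations exactly when

$$\epsilon/\nu\ \gtrsim\ \min\{\sqrt n\,GR/\epsilon,\ n\}.\tag{2}$$

Admissible noise for smoother classes is studied in [12, 13], and for nonconvex losses in [14]. A price of determinism in the number of evaluations, rather than in the attainable accuracy, is studied in [15].

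### 1.2 Motivation

The two estimators used in [1] are

$$[\mathcal G_\delta(x)]_i=\frac{f(x+\delta e_i)-f(x-\delta e_i)}{2\delta},\qquad [\mathcal H_\delta(x)]_{ii}=\frac{f(x+\delta e_i)+f(x-\delta e_i)-2f(x)}{\delta^2}.$$

The bound $\|\mathcal G_\delta-\nabla f\|\le M\delta^2/2$ stated in [1, Section 3] omits a factor of order $\sqrt n$. Indeed, for $f(x)=\sum_i\sin x_i$ we have $M=1$, and the error at the origin is $\sqrt n\,(1-\delta^{-1}\sin\delta)$. This is harmless with exact values, since $\delta$ can be reduced. With inexact values it cannot be reduced freely. We therefore ask how much dependence on $n$ is unavoidable, and whether a preconditioner can lower the noise floor.

The second differences suggest an approach. If $f$ is convex, each entry of a subgradient $g\in\partial f(x)$ lies between the backward and forward differences. Hence

$$\big|[\mathcal G_\delta(x)-g]_i\big|\le\tfrac\delta2[\mathcal H_\delta(x)]_{ii}.$$

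Thus the free curvature estimate certifies the accuracy of the gradient estimate. This principle is used at a random base point in [16, 17]. We instead search deterministically for a place where the curvature is small. We then use a preconditioner to choose the stencil directions, so that the errors of successive estimates are dominated by their sum.

### 1.3 Contribution

Our main result is a deterministic method that, under Assumption 2, reaches a gap $O(n^2\nu)$. Its number of evaluations is polynomial in $n$ and $\log(1+GR/\nu)$ (Theorem 7). We also prove lower bounds for all deterministic methods with budget $N$, provided that $n\ge1600\log(N+2)$. Together they give the following noise floors, each up to a factor $O(\log^2(N+2))$, for budgets large enough to run the methods of Section 3.

| Class | Criterion | Deterministic floor |
|---|---|---|
| Assumption 2, with $GR\ge112n^3\nu$ | $h-h^*$ | $n^2\nu$ |
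| Assumption 3, $f$ $\mu$-strongly convex, $L\ge2\mu$ | $h-h^*$ | $n\nu\min\{\Lambda/\mu,\,n\}$ |
| $f$ convex and $G$-Lipschitz, $r$ the indicator of $B(R)$ | $h-h^*$ | $\min\{GR,\,(nG^2R^2\nu)^{1/3},\,n^2\nu\}$ |
| Assumption 3, $f$ possibly nonconvex | $\mathrm{dist}(0,\partial h)$ | $\sqrt{n\Lambda\nu}$ |

In the second row, the bound $n^2\nu$ also uses the constants $G$ and $R$ of Assumption 2. The upper bounds $n\nu\Lambda/\mu$ and $\sqrt{n\Lambda\nu}$ are the standard ones for central differences. The third row is equivalent to (2) with its right-hand side squared.

### 1.4 Organization

Section 2 develops the method, and Section 3 proves the upper bounds. Section 4 proves the lower bounds. Section 5 concludes with two open questions.

## 2 A Preconditioned Zeroth-order Cutting-plane Method

### 2.1 Basic notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_H=\langle u,Hu\rangle^{1/2}$, and $t^+=\max\{t,0\}$. Logarithms are natural. We use five standard facts.

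* **(F1)** [18, Chapter 6] The Moreau envelope $r_\eta(x)=\min_z\{r(z)+\|z-x\|^2/(2\eta)\}$ is finite and convex, and $r_\eta\le r$. The minimizer $\mathrm{prox}_{\eta r}(x)$ is nonexpansive in $x$, and $\nabla r_\eta$ is $\eta^{-1}$-Lipschitz. If $\xi\in\partial r(x)$, then $\mathrm{prox}_{\eta r}(x+\eta\xi)=x$ and $\nabla r_\eta(x+\eta\xi)=\xi$.
* **(F2)** [19, Chapter XI] If $\psi$ is proper, closed and convex, $\psi(0)=0$ and $\tau>0$, then the set $\{g:\langle g,\cdot\rangle\le\psi+\tau\}$ has support function $u\mapsto\inf_{t>0}(\psi(tu)+\tau)/t$.
* **(F3)** [6, Chapter 3] Half of an ellipsoid, cut through its center, lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(2n+2)}$ times that of the original.
* **(F4)** [18, Chapter 5] The conjugate of a proper, closed, $\frac12$-strongly convex function has a $2$-Lipschitz gradient.
* **(F5)** [20, Lemma 2.2] If $v$ is uniform on the unit sphere and $\|u\|=1$, then $\Pr(|\langle v,u\rangle|>\alpha)\le2e^{-n\alpha^2/2}$.

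### 2.2 Approximate subgradients

Fix a center $c$ and a convex function $F:\mathbb R^n\to\mathbb R$ that is $\Gamma$-Lipschitz on $c+B(D)$. Suppose that we can evaluate $\tilde F$, where $|\tilde F-F|\le\nu$. For a stencil size $s\in(0,1/32]$, set

$$\theta:=s^2/32,\qquad\tau:=2\nu/\theta=64\nu/s^2.\tag{3}$$

Let $\phi(y)=F(c+y)-F(c)$, and consider the set of approximate subgradients

$$K:=\{g:\ \langle g,y\rangle\le\phi(y)+\tau\ \text{ for all }y\in B(D)\}.$$

This set is closed and lies in $B(\Gamma+\tau/D)$. It contains $g_0+B(\tau/D)$ for every $g_0\in\partial F(c)$. By (F2), its support function is

$$\sigma(u):=\max_{g\in K}\langle g,u\rangle=\inf_{0<t\le D/\|u\|}\frac{\phi(tu)+\tau}{t}\qquad(u\ne0).$$

Since $K$ is bounded and has nonempty interior, $\omega(u):=\max\{\sigma(u),\sigma(-u)\}$ is a norm.

We estimate these functions on a geometric grid. Let $J=\lceil\log(1+2\Gamma D/\tau)/\log(1+\theta)\rceil$ and $t_j=D(1+\theta)^{-j}/\|u\|$, and define

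$$\hat\sigma(u):=\min_{0\le j\le J}\frac{\tilde F(c+t_ju)-\tilde F(c)+\tau}{t_j},\qquad\hat\omega(u):=\max\{\hat\sigma(u),\hat\sigma(-u)\}.$$

The next lemma shows that this turns absolute errors into relative ones.

**Lemma 4.** For every $u\ne0$, we have $|\hat\sigma(u)-\sigma(u)|\le5\theta\,\omega(u)$ and $|\hat\omega(u)-\omega(u)|\le5\theta\,\omega(u)$.

*Proof.* By homogeneity, let $\|u\|=1$. Put $Q(t)=(\phi(tu)+\tau)/t$, and let $\hat Q(t)$ be the same quotient computed from $\tilde F$. Then $|\hat Q(t)-Q(t)|\le\theta\tau/t$. Since $\phi(tu)/t\ge\langle g_0,u\rangle\ge-\omega(u)$, we have

$$\tau/t\le Q(t)+\omega(u).\tag{4}$$

Hence, for all $t\in(0,D]$,

$$\hat Q(t)\ge(1-\theta)Q(t)-\theta\omega(u)\ge\sigma(u)-2\theta\omega(u).$$

For the other direction, note that $Q(D)\le\Gamma+\tau/D$ and $Q(t)\ge\tau/t-\Gamma$. So $Q$ attains its minimum over $(0,D]$ at some $t_*\ge D/(1+2\Gamma D/\tau)$. Choose $j$ with $t_*/(1+\theta)\le t_j\le t_*$. Because $\phi(tu)/t$ is nondecreasing,

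$$\hat Q(t_j)\le\frac{\phi(t_*u)+(1+\theta)^2\tau}{t_*}=\sigma(u)+(2\theta+\theta^2)\frac{\tau}{t_*}.$$

By (4), $\tau/t_*\le2\omega(u)$, which proves the first claim. Applying it to $u$ and $-u$ gives the second. ∎

### 2.3 Algorithm development

The method has three levels. The first climbs $\hat\omega$ on the unit sphere of a preconditioner $H$. At an approximate local maximum, a multiple of $\|\cdot\|_H$ nearly touches $\omega$ from above on the stencil. The second differences of $\omega$ there are small, so its subgradients are nearly determined along the stencil directions.

**Algorithm 1 (stencil ascent).** The input is a matrix $V=[v_1,\dots,v_m]\in\mathbb R^{n\times m}$ of rank $n$.

1. Set $H=VV^\top$ and $b_j=H^{-1}v_j$. Among the vectors of an $H$-orthonormal basis, let $u$ be one with the largest $\hat\omega$.
2. While some trial vector $u'=(u\pm sb_j)/\|u\pm sb_j\|_H$ satisfies $\hat\omega(u')>(1+\theta)\hat\omega(u)$, replace $u$ by the first such vector.
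3. Change the sign of $u$, if necessary, so that $\hat\sigma(u)=\hat\omega(u)$. Return $w=Hu$.

The second level feeds these outputs back into the preconditioner. The rank-one update is a space dilation in the sense of Shor [21]. Older columns are discounted, so that each output has total weight $O(n)$ in all later errors.

**Algorithm 2 (preconditioned cut).** Use the parameters

$$s=\frac1{32n},\qquad\beta=1-\frac1{8n},\qquad\rho=\frac\tau\Gamma,\qquad T=\left\lceil3n\log\left(1+\frac{nD^2}{\rho^2}\right)\right\rceil.$$

1. Set $V_0=I_n$.
2. For $t=1,\dots,T$, run Algorithm 1 on $V_{t-1}$ to obtain $w_t$, and set $V_t=\beta\,[V_{t-1},\,w_t]$.
3. Return $W=w_1+\dots+w_T$.

With this stencil size, (3) gives $\tau=2^{16}n^2\nu$. The third level is the ellipsoid method, applied after smoothing $r$.

**Algorithm 3 (method for (1) under Assumption 2).**

1. Set $\tau=2^{16}n^2\nu$ and replace $G$ by $\max\{G,\tau/R\}$. Set $\eta=\tau/G^2$, $D=4R$, $\Gamma=10RG^2/\tau$ and $\rho=\tau/\Gamma$.
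2. Let $F=f+r_\eta$ and $\tilde F=\tilde f+r_\eta$. Start from the ellipsoid $B(2R)$.
3. Repeat $\lceil2n(n+1)\log(2R/\rho)\rceil+1$ times, with $c$ the current center:
   * If $c\notin B(2R)$, set $W=c$. Otherwise, record $c$ and compute $W$ by Algorithm 2.
   * If $W=0$, leave the loop. Otherwise, apply (F3) to the half $\{x:\langle W,x-c\rangle\le0\}$.
4. Let $\bar c$ be a recorded center with the smallest $\tilde F$. Return $\bar x=\mathrm{prox}_{\eta r}(\bar c)$.

## 3 Convergence Properties

We first show that Algorithm 1 approximates a positive multiple of an element of $K$, with an error controlled by an $\ell_1$ norm.

**Lemma 5.** Algorithm 1 makes at most $\log(2\sqrt n)/\log(1+\theta)$ moves. Its output satisfies $\langle w,H^{-1}w\rangle=1$, and there exist $g\in K$ and $a>0$ such that

$$|\langle w-g/a,\,y\rangle|\le s\,\|V^\top y\|_1\qquad\text{for all }y\in\mathbb R^n.\tag{5}$$

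If $V=I_n$, then $a\le2(\Gamma+\tau/D)$.

*Proof.* By the triangle and Cauchy–Schwarz inequalities, the maximum of $\omega$ on the $H$-unit sphere is at most $\sqrt n$ times its maximum on the basis. By Lemma 4, $\hat\omega(u)$ can therefore grow by a factor of at most $2\sqrt n$ in total. This bounds the number of moves. Also, $\langle w,H^{-1}w\rangle=\|u\|_H^2=1$.

Let $u$ be the final vector and set $a=\hat\sigma(u)=\hat\omega(u)>0$. The stopping condition survives the sign change because $\hat\omega$ is even. Lemma 4 gives $\omega(u)\le a/(1-5\theta)$, so $\sigma(u)\ge(1-6\theta)a$. Together with the stopping condition, the lemma also gives

$$\omega(u\pm sb_j)\le\frac{1+\theta}{1-5\theta}\,a\,\|u\pm sb_j\|_H\le(1+7\theta)\,a\,\|u\pm sb_j\|_H.$$

Since $v_jv_j^\top\preceq H$, we have $\|b_j\|_H\le1$. Hence $\|u\pm sb_j\|_H\le1+s$, and the inequality $\sqrt z\le(1+z)/2$ yields

$$\|u\pm sb_j\|_H\le1\pm s\langle w,b_j\rangle+s^2/2.$$

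Choose $g\in K$ with $\langle g,u\rangle=\sigma(u)$. Then

$$\begin{aligned}
\pm s\langle g/a,b_j\rangle&=\langle g/a,u\pm sb_j\rangle-\langle g/a,u\rangle\\
&\le(1+7\theta)\|u\pm sb_j\|_H-1+6\theta\\
&\le\pm s\langle w,b_j\rangle+s^2/2+14\theta.
\end{aligned}$$

As $14\theta\le s^2/2$, it follows that $|\langle w-g/a,b_j\rangle|\le s$ for every $j$. The identity $y=H^{-1}VV^\top y=\sum_j\langle v_j,y\rangle b_j$ now gives (5).

Finally, if $V=I_n$, then $\|u\|=1$ and $a\le2\omega(u)\le2(\Gamma+\tau/D)$. ∎

An individual vector $w_t$ need not define a valid cut. The following proposition, which is the main step, shows that their sum does.

**Proposition 6.** The output of Algorithm 2 satisfies $\langle W,y\rangle<0$ whenever $\|y\|\le D-\rho$ and $F(c+y)\le F(c)-2\tau$.

*Proof.* Define the seminorm $S(z)=\sum_{t=1}^T|\langle w_t,z\rangle|$. By construction,

$$\|V_t^\top z\|_1=\beta^t\|z\|_1+\sum_{j=1}^t\beta^{t-j+1}|\langle w_j,z\rangle|.$$

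Summing the geometric series gives

$$\sum_{t=1}^T\|V_{t-1}^\top z\|_1\le8n\,\big(\|z\|_1+S(z)\big).$$

Suppose that $z\in B(D)$ and $\phi(z)\le-\tau$. Then $\langle g,z\rangle\le0$ for every $g\in K$, so (5) gives $\langle w_t,z\rangle^+\le s\|V_{t-1}^\top z\|_1$. Since $8ns=1/4$, we obtain

$$\langle W,z\rangle=2\sum_{t=1}^T\langle w_t,z\rangle^+-S(z)\le\frac{\|z\|_1-S(z)}2\le\frac{\sqrt nD-S(z)}2.\tag{6}$$

Next we find a direction in which $S$ is large. Let $H_t=V_tV_t^\top=\beta^2(H_{t-1}+w_tw_t^\top)$. Since $\langle w_t,H_{t-1}^{-1}w_t\rangle=1$ and $\beta^{2n}\ge3/4$,

$$\det H_t=2\beta^{2n}\det H_{t-1}\ge\tfrac32\det H_{t-1}.$$

Moreover, $H_T\preceq I_n+\sum_tw_tw_t^\top$. A unit eigenvector $e$ for the largest eigenvalue of $H_T$ therefore satisfies

$$S(e)^2\ge\sum_t\langle w_t,e\rangle^2\ge(3/2)^{T/n}-1>nD^2/\rho^2,$$

where the last step uses $3\log(3/2)>1$.

Now let $y$ be as in the statement. Both points $z_\pm=y\pm\rho e$ lie in $B(D)$ and satisfy $\phi(z_\pm)\le-2\tau+\Gamma\rho=-\tau$. Also, $S(z_+)+S(z_-)\ge2\rho S(e)$. Averaging (6) over these two points gives

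$$\langle W,y\rangle\le\tfrac12\big(\sqrt nD-\rho S(e)\big)<0.\qquad∎$$

**Theorem 7.** Let Assumptions 1 and 2 hold, and set $\chi=\log(2n(1+GR/\nu))$. Algorithm 3 returns a point $\bar x$ with

$$h(\bar x)-h^*\le2^{18}\,n^2\nu.$$

It uses $O(n^8\chi^5)$ evaluations of $\tilde f$, $r$ and $\mathrm{prox}_{\eta r}$.

*Proof.* After Step 1 we have $\tau\le GR$. Hence $\eta G\le R$ and $\rho\le R/10$.

We first check the Lipschitz constant of $F$. Since $0\in\partial f(x^*)+\partial r(x^*)$, there is $\xi\in\partial r(x^*)$ with $\|\xi\|\le G$. By (F1), every $x\in B(6R)$ satisfies

$$\|\nabla r_\eta(x)\|\le\|\xi\|+\|x-x^*-\eta\xi\|/\eta\le2G+7R/\eta.$$

Thus $F$ is Lipschitz on $B(6R)$ with constant $3G+7R/\eta\le\Gamma$. This ball contains $c+B(D)$ for every recorded center $c$.

We claim that some recorded center has $F(c)\le F(x^*)+3\tau$. Suppose not, and take $x\in x^*+B(\rho)$. At each recorded center,

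$$F(x)\le F(x^*)+\tau\le F(c)-2\tau,\qquad\|x-c\|\le3R+\rho\le D-\rho.$$

Proposition 6 gives $\langle W,x-c\rangle<0$. The same inequality holds at the unrecorded centers because $x\in B(2R)$. Hence $W$ never vanishes, and every ellipsoid contains $x^*+B(\rho)$. By (F3), the last ellipsoid has smaller volume than this ball. This contradiction proves the claim.

Since $F(x^*)\le h^*$, the selection in Step 4 gives $F(\bar c)\le h^*+3\tau+2\nu$. By (F1), $\|\bar x-x^*\|\le\|\bar c-x^*\|+\eta G\le4R$, so $\bar x\in B(6R)$. Therefore

$$h(\bar x)\le F(\bar c)+G\|\bar x-\bar c\|-\frac{\|\bar x-\bar c\|^2}{2\eta}\le F(\bar c)+\frac\tau2\le h^*+4\tau.$$

It remains to count evaluations. There are $O(n^2\chi)$ cuts, each using $O(n\chi)$ ascents. An ascent makes $O(n^2\chi)$ passes over $O(n\chi)$ trial vectors. Each value of $\hat\omega$ costs $O(n^2\chi)$ evaluations. The product is $O(n^8\chi^5)$. ∎

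For two classes of losses, a fixed stencil gives a smaller bound in part of the parameter range.

**Proposition 8.** Let $f$ be convex and $G$-Lipschitz on $\mathbb R^n$, and let $r$ be the indicator of $B(R)$. A deterministic method with a budget polynomial in $n$ and $\chi$ attains

$$h(\bar x)-h^*\le2^{18}\min\{GR,\ (nG^2R^2\nu)^{1/3},\ n^2\nu\}.$$

*Proof.* The origin attains the first bound, and Theorem 7 gives the third. Suppose then that $\epsilon=(nG^2R^2\nu)^{1/3}$ is the smallest of the three. In this case $(GR/\epsilon)^2=\epsilon/(n\nu)\le n$.

Take $F=f$, $\Gamma=G$, $D=2R$ and $s=\epsilon/(32\sqrt nGR)$. Then $1/(32n)\le s\le1/32$ and $\tau=2^{16}\epsilon$. We may assume $\tau<GR$, since otherwise the origin suffices.

At a point $c\in B(R)$, run Algorithm 1 with $V=I_n$. By Lemma 5, $\|w\|=1$ and $a\le3G$. If $f(c)-h^*>2\tau$, then (5) gives

$$\langle w,x^*-c\rangle\le-\frac\tau{3G}+2s\sqrt nR\le-\frac\tau{4G}.$$

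Replacing $c$ by the projection of $c-\tau w/(4G)$ onto $B(R)$ thus decreases $\|c-x^*\|^2$ by at least $\tau^2/(16G^2)$. Starting from the origin, some iterate within $\lceil16G^2R^2/\tau^2\rceil+1$ steps has a gap of at most $2\tau$. The iterate with the smallest $\tilde f$ then has a gap of at most $2\tau+2\nu\le2^{18}\epsilon$. All the counts are polynomial in $n$. ∎

The next bound is standard. We include its proof for comparison with Section 4.

**Proposition 9.** Let Assumptions 1 and 3 hold, and let $x_0\in\mathrm{dom}\,r$ and $\Delta=h(x_0)-h^*$. The proximal gradient method with central differences finds, in at most $1+L\Delta/(9n\Lambda\nu)$ iterations of $2n$ evaluations each, a point $\bar x$ with

$$\mathrm{dist}(0,\partial h(\bar x))\le14\sqrt{n\Lambda\nu}.$$

If $f$ is $\mu$-strongly convex, then also $h(\bar x)-h^*\le98\,n\nu\Lambda/\mu$.

*Proof.* Let $g$ be $\mathcal G_\delta(x)$ computed from $\tilde f$, with $\delta=\sqrt{\nu/\Lambda}$. Taylor's theorem gives

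$$\|g-\nabla f(x)\|\le\sqrt n\left(\min\left\{\frac{L\delta}2,\frac{M\delta^2}6\right\}+\frac\nu\delta\right)\le\zeta:=\tfrac32\sqrt{n\Lambda\nu}.$$

Put $x_+=\mathrm{prox}_{r/L}(x-g/L)$ and $d=x_+-x$. From $-g-Ld\in\partial r(x_+)$ we obtain

$$h(x_+)\le h(x)+\zeta\|d\|-\tfrac L2\|d\|^2,\qquad\mathrm{dist}(0,\partial h(x_+))\le2L\|d\|+\zeta.$$

Return $x_+$ as soon as $L\|d\|\le4\zeta$. The distance is then at most $9\zeta$. Each earlier iteration decreases $h$ by at least $4\zeta^2/L$, which gives the iteration count. In the strongly convex case, use $h(\bar x)-h^*\le\mathrm{dist}(0,\partial h(\bar x))^2/(2\mu)$. ∎

## 4 Lower Bounds

### 4.1 A hidden direction

Fix a deterministic method with budget $N\ge1$. Throughout this section,

$$\ell:=\log(N+2),\qquad n\ge1600\,\ell,\qquad\alpha:=2\sqrt{\ell/n}\le1/20.\tag{7}$$

We use a resisting oracle [5] that answers with the values of a fixed radial function $q\ge0$. Let $x_1,\dots,x_N$ be the resulting trial points, with repetitions if the method stops early. Let $x_{N+1}=\bar x$ be the output, and put $x_0=0$.

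Since $(N+2)(N+1)e^{-n\alpha^2/2}<1$, fact (F5) and a union bound give a unit vector $v$ such that

$$|\langle v,x_i-x_j\rangle|\le\alpha\|x_i-x_j\|\qquad\text{for all }i,j.\tag{8}$$

In each construction we build a loss $f$ with

$$0\le f(x_i)-q(x_i)\le\nu\qquad\text{for all }i.\tag{9}$$

Set $\tilde f=q$ at the points $x_i$ and $\tilde f=f$ elsewhere. This oracle is admissible, the method returns $\bar x$ on it, and $f(\bar x)\ge0$. It remains to make $f$ very negative along $v$.

Hiding a nearly orthogonal direction is a familiar device [10, 11, 22]. Here determinism lets us tilt the supporting plane separately at each trial point, and (8) keeps these tilts compatible.

### 4.2 Smooth strongly convex losses

**Theorem 10.** Let (7) hold, and let $0<\mu\le L/2$ and $M\in(0,\infty]$. Set

$$\lambda=\min\left\{\frac L4,\left(\frac{M^2\nu}{36\ell}\right)^{1/3}\right\}\ge\frac\Lambda{4\ell^{1/3}}.$$

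For every deterministic method with budget $N$, there is a problem satisfying Assumptions 1 and 3, with $r=0$, on which

$$\|\nabla f(\bar x)\|\ge\frac1{10}\sqrt{\frac{n\lambda\nu}\ell},\qquad f(\bar x)-\min f\ge\frac{n\nu}{14400\,\ell}\min\left\{\frac\lambda\mu,\frac n\ell\right\}.$$

The loss is infinitely differentiable and $\mu$-strongly convex, and $\|\nabla f(0)\|\le\sqrt{n\Lambda\nu}$.

*Proof.* Take $q(x)=(\mu+\lambda)\|x\|^2/2$. Define $\gamma>0$ by $6\lambda\alpha^2\gamma^2=\nu$, so that

$$\lambda^2\gamma^2=n\lambda\nu/(24\ell).\tag{10}$$

*Step 1: interpolation.* We interpolate by conjugation, as in [23]. For a probability vector $\pi$ on $\{0,\dots,N+1\}$, write $x_\pi=\sum_j\pi_jx_j$, and define

$$\Phi(x)=\max_\pi\Big\{\langle x_\pi-\gamma v,x\rangle+\gamma\langle v,x_\pi\rangle-\tfrac14\sum_j\pi_j\|x_j\|^2-\tfrac14\|x_\pi\|^2\Big\}.$$

The function $\Phi+\gamma\langle v,\cdot\rangle$ is the conjugate of

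$$z\mapsto\tfrac14\|z\|^2-\gamma\langle v,z\rangle+\min\Big\{\tfrac14\sum_j\pi_j\|x_j\|^2:\ x_\pi=z\Big\}.$$

The last term is a polyhedral convex function. By (F4), $\Phi$ is convex and has a $2$-Lipschitz gradient.

Put $p_i=x_i-\gamma v$. Expanding the squares gives, for every $z$,

$$\Phi(x_i+z)-\tfrac12\|x_i\|^2-\langle p_i,z\rangle=\max_\pi\Big\{\langle x_\pi-x_i,z+\gamma v\rangle-\tfrac14\sum_j\pi_j\|x_j-x_i\|^2-\tfrac14\|x_\pi-x_i\|^2\Big\}.$$

Let $u_{ij}$ be the unit vector along $x_j-x_i$, or zero if the points coincide. For a lower bound, concentrate $\pi$ at $i$. For an upper bound, drop the last term and use $db-d^2/4\le b^2$. We obtain

$$0\le\Phi(x_i+z)-\tfrac12\|x_i\|^2-\langle p_i,z\rangle\le\max_j\langle u_{ij},z+\gamma v\rangle^2.\tag{11}$$

*Step 2: smoothing.* Let $\xi$ be a standard Gaussian vector, and set

$$\delta=\frac{\alpha\gamma}{\sqrt{6\ell}},\qquad\Psi(x)=\mathbb E\,\Phi(x+\delta\xi),\qquad f(x)=\frac\mu2\|x\|^2+\lambda\Psi(x).$$

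Then $f$ is infinitely differentiable, and $\mu I_n\preceq\nabla^2f\preceq(\mu+2\lambda)I_n\preceq LI_n$.

For a unit vector $u$, the function $k=\langle u,\nabla^2\Phi\,u\rangle-1$ is defined almost everywhere and satisfies $|k|\le1$. The derivative of $\mathbb E\,k(x+\delta\xi)$ in a unit direction $b$ is $\delta^{-1}\mathbb E[k(x+\delta\xi)\langle\xi,b\rangle]$, whose absolute value is at most $\delta^{-1}$. Hence $\nabla^2f$ is Lipschitz with constant

$$\lambda/\delta=6\sqrt{\lambda^3\ell/\nu}\le M.$$

Since $\mathbb E\exp(\langle u_{ij},\xi\rangle^2/4)\le\sqrt2$, Jensen's inequality gives

$$\mathbb E\max_j\langle u_{ij},\xi\rangle^2\le4\log\big(\sqrt2(N+2)\big)\le6\ell.$$

Replace $z$ by $z+\delta\xi$ in (11), take expectations, and use (8). This yields

$$0\le\Psi(x_i+z)-\tfrac12\|x_i\|^2-\langle p_i,z\rangle\le3\max_j\langle u_{ij},z\rangle^2+6\alpha^2\gamma^2.\tag{12}$$

The choice $z=0$ proves (9).

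*Step 3: the gradient.* By convexity and (12),

$$\langle\nabla\Psi(x_i)-p_i,z\rangle\le3\|z\|^2+6\alpha^2\gamma^2\qquad\text{for all }z.$$

Taking $z=(\nabla\Psi(x_i)-p_i)/6$ gives $\|\nabla\Psi(x_i)-p_i\|\le9\alpha\gamma$. Thus $\nabla f(x_i)$ lies within $9\alpha\lambda\gamma$ of $(\mu+\lambda)x_i-\lambda\gamma v$.

By (8) with $j=0$, the distance from $v$ to the span of $x_i$ is at least $1-\alpha$. Therefore

$$\|\nabla f(\bar x)\|\ge(1-10\alpha)\lambda\gamma\ge\lambda\gamma/2,\qquad\|\nabla f(0)\|\le2\lambda\gamma.$$

Both gradient claims now follow from (10).

*Step 4: the gap.* Apply (12) with $i=0$ and $z=tv$ to get

$$f(tv)\le\tfrac12(\mu+6\lambda\alpha^2)t^2-\lambda\gamma t+\nu.$$

Minimizing over $t$ and using $f(\bar x)\ge0$ gives

$$f(\bar x)-\min f\ge A-\nu,\qquad A:=\frac{\lambda^2\gamma^2}{2(\mu+6\lambda\alpha^2)}.$$

If $\mu\le\lambda$, then $A\ge\lambda\gamma^2/4=\nu/(24\alpha^2)\ge2\nu$, so the gap is at least $A/2$. If $\mu>\lambda$, then $\nabla f$ is $3\mu$-Lipschitz, so the gap is at least

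$$\|\nabla f(\bar x)\|^2/(6\mu)\ge\lambda^2\gamma^2/(24\mu)\ge A/12.$$

In both cases, (10) gives

$$f(\bar x)-\min f\ge\frac A{12}=\frac{n\nu}{576\,\ell}\left(\frac\mu\lambda+\frac{24\ell}n\right)^{-1},$$

which implies the stated bound. ∎

These instances satisfy Assumption 2 with $R=\sqrt{n\Lambda\nu}/\mu$ and $G=7LR$. They also have $f(0)-\min f\le n\Lambda\nu/(2\mu)$. None of these bounds depends on the trial points, so they may be disclosed to the method. With them, the budgets in Theorem 7 and Proposition 9 are polynomial in $n$ and $L/\mu$.

In particular, when $\Lambda/\mu\le n$, the coordinate stencil of [1] attains the deterministic floor up to logarithms. When $\Lambda/\mu>n$, Algorithm 3 attains it.

**Corollary 11.** Let (7) hold and let $GR\ge112n^3\nu$. For every deterministic method with budget $N$, some problem satisfying Assumptions 1 and 2 has

$$h(\bar x)-h^*\ge\frac{n^2\nu}{14400\log^2(N+2)}.$$

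One can take $r=0$ and $f$ smooth and strongly convex, with condition number at most $4n$.

*Proof.* Apply Theorem 10 with $L=16n^3\nu/R^2$, $\mu=L/(4n)$ and $M=\infty$. Then $\lambda/\mu=n$ and $\|x^*\|\le\sqrt{nL\nu}/\mu=R$. On $B(6R)$, we have $\|\nabla f\|\le7LR\le G$. ∎

### 4.3 Lipschitz convex losses

**Theorem 12.** Let (7) hold, and let $r$ be the indicator of $B(R)$. For every deterministic method with budget $N$, there are a convex $G$-Lipschitz loss on $\mathbb R^n$ and an admissible oracle such that

$$h(\bar x)-h^*\ge\epsilon:=\min\left\{\frac{GR}{12},\ \frac18\left(\frac{nG^2R^2\nu}\ell\right)^{1/3},\ \frac{n^2\nu}{128\,\ell^2}\right\}.$$

*Proof.* Put $Z=\min\{GR/\epsilon,\,4/\alpha\}$. The definition of $\epsilon$ gives

$$Z\ge12,\qquad\alpha Z\le4,\qquad128\alpha^2\epsilon/Z^2\le\nu.$$

Set $G_0=Z\epsilon/R\le G$, $\lambda=G_0^2/(64\epsilon)$ and $\gamma=2\epsilon/R$. Then

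$$\gamma\le G_0/4,\qquad\gamma/\lambda\le R,\qquad\alpha R\le G_0/(16\lambda),\qquad\alpha^2\gamma^2/(2\lambda)\le\nu.$$

The resisting oracle answers with the Huber function

$$q(x)=\max_{\|p\|\le G_0/2}\big\{\langle p,x\rangle-\|p\|^2/(2\lambda)\big\}.$$

The gradient $p_j=\nabla q(x_j)$ is the projection of $\lambda x_j$ onto $B(G_0/2)$, so $|\langle v,p_j\rangle|\le\alpha\|p_j\|$. The tangent plane of $q$ at $x_j$ is $a_j(x)=\langle p_j,x\rangle-\|p_j\|^2/(2\lambda)$.

Call $j$ *inner* if $\|p_j\|\le G_0/4$, in which case $p_j=\lambda x_j$. Let $\gamma_j=\gamma$ for inner indices and $\gamma_j=0$ otherwise, and define

$$f(x)=\max_j\{a_j(x)-\gamma_j\langle v,x-x_j\rangle\}.$$

This function is convex and $G$-Lipschitz, and $f(x_i)\ge q(x_i)$ for all $i$.

To finish the proof of (9), it suffices to consider an inner index $j$ with $x_j\ne x_i$. Let $u$ be the unit vector along $x_i-x_j$. The choice $p=p_j+\alpha\gamma u$ in the definition of $q$, together with (8), gives

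$$q(x_i)\ge a_j(x_i)+\alpha\gamma\|x_i-x_j\|-\frac{\alpha^2\gamma^2}{2\lambda}\ge a_j(x_i)-\gamma\langle v,x_i-x_j\rangle-\nu.$$

Finally, we evaluate $f$ at the feasible point $Rv$. An inner term is at most

$$2\alpha R\|p_j\|-\frac{\|p_j\|^2}{2\lambda}-\gamma R\le2\lambda\alpha^2R^2-2\epsilon=\left(\frac{\alpha^2Z^2}{32}-2\right)\epsilon\le-\epsilon.$$

Any other term is at most

$$\|p_j\|\left(\alpha R-\frac{\|p_j\|}{2\lambda}\right)\le-\frac{G_0^2}{64\lambda}=-\epsilon.$$

Thus $h^*\le-\epsilon$, while $h(\bar x)\ge0$. ∎

By Proposition 8 and Theorem 12, a deterministic method with a polynomial budget can reach a gap $\epsilon\ll GR$ exactly when, up to logarithms,

$$\epsilon/\nu\ \gtrsim\ \min\{n(GR/\epsilon)^2,\ n^2\}.$$

The right-hand side is the square of the randomized threshold (2).

## 5 Conclusion

For convex composite problems under Assumption 2, deterministic methods with polynomial budgets amplify worst-case evaluation errors by a factor $n^2$, up to logarithms, once $GR/\nu$ is large enough. The upper bound comes from a preconditioner that chooses the stencil directions, and it needs no smoothness. For smooth strongly convex losses with $L\ge2\mu$ and $\Lambda/\mu\le n$, ordinary central differences already attain the deterministic floor up to logarithms.

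Two questions remain open. The first is to close the factor $\log^2(N+2)$ between Theorem 7 and Corollary 11. The second is to reach the floor with far fewer evaluations. Algorithm 3 is analyzed in exact real arithmetic, its constants and budget are large, and we make no claim about its practical performance.
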